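# A Midpoint Proof of the Finite Sample Bound for Newton PGPE with Gaussian Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short proof of the finite sample theorem of Manganini, Pirotta, Restelli and Bascetta for the Hessian estimate of Newton PGPE. The setting is theirs: bounded rewards, Gaussian exploration with tunable mean and fixed diagonal covariance, and the exact variance-minimizing baseline. The proof rests on one comparison: this baseline does at least as well as the midpoint of the range of returns. It needs neither a formula for the baseline nor an estimate of the variance that the baseline removes. For positive rewards, less than half of the originally stated sample size suffices. An example shows that our variance bound is attained, and that an auxiliary lemma of the original paper, which we do not use, is off by a factor of two.**

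## I. Introduction

Policy Gradients with Parameter-based Exploration (PGPE [2]) is a Reinforcement Learning method that draws the parameters of a controller from an upper-level distribution and tunes that distribution from the observed returns. Manganini et al. [1] introduced a Newton version, for which a Hessian must be estimated. Their analysis ends with a finite sample theorem [1, Thm. IV.4], which says how many trajectories give accuracy $\epsilon$ with probability $1-\delta$. It assumes positive bounded rewards, a Gaussian upper-level distribution with fixed diagonal covariance, and the exact optimal baseline. This is the theorem we prove.

The usual tool against the noise of such estimates is a constant baseline [3]–[5]. The closest earlier analysis is by Zhao et al. [6], [7], who bound the variance of the PGPE gradient by *subtraction*. They bound the baseline-free variance from above, compute the optimal baseline and the variance it removes, bound the removed variance from below, and take the difference [7, Thms. 1–3, Cor. 4]. The paper [1] prints no proofs, but its statements follow the same plan and end with Chebyshev's inequality.

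More recently, Qiu et al. [8] derived the Hessian identity and the optimal baseline for isotropic Gaussian smoothing. Their error bound concerns a different estimator and assumes Lipschitz conditions, which bounded returns need not satisfy. We know of no published proof of [1, Thm. IV.4] with its stated constant.

Here the whole subtraction argument is replaced by a comparison. To bound a minimum it is enough to try one value, and we try the midpoint of the range of returns. The device is classical: it is the textbook proof of Popoviciu's variance inequality [9]. Our contribution is to apply it to this theorem, where it removes the intermediate estimates and improves the constant.

Section III computes the mean and variance of the estimate. Section IV makes the comparison and proves the theorem. Section V gives an example and compares the two arguments. No result of [1] is assumed.

## II. Preliminaries

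### A. PGPE

Fix a Markov Decision Process with reward function $\mathcal R$, discount factor $\gamma\in[0,1)$ and horizon $T\ge1$, possibly infinite. A parameter $\boldsymbol\theta\in\mathbb R^d$ is drawn from a density $\widetilde\pi(\boldsymbol\theta|\boldsymbol\rho)$. The control policy with that parameter then generates a trajectory with return
$$Y=\sum_{t=1}^{T}\gamma^{t-1}\mathcal R(x_t,u_t).$$
Expectations are over both the parameter and the trajectory. The function $J_D(\boldsymbol\theta)=\mathbb E[Y|\boldsymbol\theta]$ does not depend on $\boldsymbol\rho$. The objective is
$$\mathcal J(\boldsymbol\rho)=\int\widetilde\pi(\boldsymbol\theta|\boldsymbol\rho)\,J_D(\boldsymbol\theta)\,\mathrm d\boldsymbol\theta,$$
and $\mathbf H=H_{\boldsymbol\rho}\mathcal J(\boldsymbol\rho)$ denotes its Hessian.

### B. The Hessian estimate

Set
$$\mathbf G=\nabla_{\boldsymbol\rho}\log\widetilde\pi\,(\nabla_{\boldsymbol\rho}\log\widetilde\pi)^{\mathrm T}+H_{\boldsymbol\rho}\log\widetilde\pi=\frac{H_{\boldsymbol\rho}\widetilde\pi}{\widetilde\pi},\tag{1}$$
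where the second equality comes from differentiating $\nabla_{\boldsymbol\rho}\widetilde\pi=\widetilde\pi\,\nabla_{\boldsymbol\rho}\log\widetilde\pi$. Given $N$ independent copies $(Y_n,\mathbf G_n)$ of $(Y,\mathbf G)$ and a constant $b$, the estimate of [1] is
$$\widehat{\mathbf H}(b)=\frac1N\sum_{n=1}^N(Y_n-b)\,\mathbf G_n .$$

Throughout, $\|\cdot\|$ is the Frobenius norm. As in [1], the variance of a random matrix is the sum of the variances of its entries, so $\mathbf{Var}(\mathbf X)=\mathbb E\|\mathbf X-\mathbb E\mathbf X\|^2$. The *optimal baseline* is defined by
$$b^*=\arg\min_{b\in\mathbb R}\mathbf{Var}\big(\widehat{\mathbf H}(b)\big).$$

We call the model *regular* if:

- $\widetilde\pi$ is positive and twice differentiable in $\boldsymbol\rho$;
- $\int\widetilde\pi\,\mathrm d\boldsymbol\theta$ and $\int\widetilde\pi J_D\,\mathrm d\boldsymbol\theta$ can be differentiated twice under the integral sign;
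- $0<\mathbb E[(1+Y^2)\|\mathbf G\|^2]<\infty$.

These conditions are verified for the Gaussian case in Section IV-B.

## III. Mean and Variance of the Estimate

The following computation is standard (compare [1], [8]).

**Lemma III.1.** *In a regular model, for every constant $b$, we have $\mathbb E\,\widehat{\mathbf H}(b)=\mathbf H$ and*
$$N\,\mathbf{Var}\big(\widehat{\mathbf H}(b)\big)=\mathbb E\big[(Y-b)^2\|\mathbf G\|^2\big]-\|\mathbf H\|^2.\tag{2}$$

*Proof.* Differentiate $\mathcal J-b=\int\widetilde\pi\,(J_D-b)\,\mathrm d\boldsymbol\theta$ twice. By (1),
$$\mathbf H=\mathbb E[(J_D(\boldsymbol\theta)-b)\mathbf G]=\mathbb E[(Y-b)\mathbf G].$$
Thus $\widehat{\mathbf H}(b)$ averages $N$ independent copies of a matrix with mean $\mathbf H$, and the variance of that matrix is the right side of (2). ∎

The right side of (2) is a quadratic in $b$ with positive leading coefficient, so $b^*$ exists and is unique.

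## IV. Variance Reduction

**Assumption IV.1.** *There are real numbers $R_{\min}<R_{\max}$, of any sign, with $R_{\min}\le\mathcal R(x,u)\le R_{\max}$ for all $(x,u)$.*

Write
$$c=\frac{1-\gamma^T}{1-\gamma},\qquad \Delta=R_{\max}-R_{\min},\qquad m=c\,\frac{R_{\min}+R_{\max}}2 .$$
Every return lies in $[cR_{\min},cR_{\max}]$, whose midpoint is $m$. Hence $|Y-m|\le c\Delta/2$.

### A. General case

**Lemma IV.1.** *In a regular model satisfying Assumption IV.1,*
$$\mathbf{Var}\big(\widehat{\mathbf H}(b^*)\big)\le\mathbf{Var}\big(\widehat{\mathbf H}(m)\big)\le\frac{c^2\Delta^2}{4N}\,\mathbb E\|\mathbf G\|^2 .$$

*Proof.* The first inequality is the definition of $b^*$. For the second, put $b=m$ in (2) and use $|Y-m|\le c\Delta/2$. ∎

### B. Gaussian case

Now let $\widetilde\pi=\mathcal N(\mu,\Sigma)$, where $\boldsymbol\rho=\mu$ and $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$ is fixed, with all $\sigma_i>0$. Put
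$$S=\sum_{i=1}^d\sum_{j=i}^d\frac1{\sigma_i^2\sigma_j^2}.$$

**Theorem IV.2.** *Consider this Gaussian distribution under Assumption IV.1. Let $\epsilon>0$, $\delta\in(0,1)$, and let $b$ be either $b^*$ or $m$. Then*
$$\mathbf{Var}\big(\widehat{\mathbf H}(b)\big)\le\frac{c^2\Delta^2S}{2N},\tag{3}$$
*and $\|\widehat{\mathbf H}(b)-\mathbf H\|\le\epsilon$ holds with probability at least $1-\delta$ whenever*
$$N\ge\frac{c^2\Delta^2S}{2\epsilon^2\delta}.\tag{4}$$
*In particular, if $R_{\min}>0$, this holds for the sample size of [1, Thm. IV.4], namely whenever*
$$N\ge\frac{(1-\gamma^T)^2}{\epsilon^2\delta(1-\gamma)^2}\left(R_{\max}^2-R_{\min}^2\right)S.\tag{5}$$

*Proof.* The variables $z_i=(\theta_i-\mu_i)/\sigma_i$ are independent standard normals, and (1) reads
$$\mathbf G_{ij}=\frac{z_iz_j}{\sigma_i\sigma_j}\quad(i\ne j),\qquad \mathbf G_{ii}=\frac{z_i^2-1}{\sigma_i^2}.$$
We have $\mathbb E(z_iz_j)^2=1$ for $i\neq j$ and $\mathbb E(z_i^2-1)^2=2$. Each pair $i<j$ occurs twice in $\mathbf G$, so
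$$\mathbb E\|\mathbf G\|^2=2S.$$
The model is regular: $Y$ and $J_D$ are bounded and, for $\mu$ in a bounded set, $\widetilde\pi$ and its first two derivatives are dominated by a fixed multiple of a Gaussian density. Lemma IV.1 now gives (3). Since the estimate is unbiased, Chebyshev's inequality and (4) give
$$\Pr\big(\|\widehat{\mathbf H}(b)-\mathbf H\|>\epsilon\big)\le\frac{c^2\Delta^2S}{2N\epsilon^2}\le\delta .$$
Finally, if $R_{\min}>0$ then $\Delta^2<\Delta\,(R_{\max}+R_{\min})=R_{\max}^2-R_{\min}^2$, so (5) implies (4). ∎

The last inequality also shows that the threshold (4) is less than half of the threshold (5), and that (3) implies [1, Lemma IV.3]. The matrix norm is left unspecified in [1]. The Frobenius norm is the one matching its definition of variance, and it dominates both the spectral norm and the largest absolute entry.

As in [1], $b^*$ is the exact optimal baseline, not an estimate computed from the same sample. The baseline $m$ has the same guarantee and is known before any data are drawn.

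*Remark.* The value of $b^*$ was never needed, but it can be read off the quadratic (2). In any regular model, completing the square gives
$$b^*=\frac{\mathbb E[Y\|\mathbf G\|^2]}{\mathbb E\|\mathbf G\|^2},\qquad \mathbf{Var}\big(\widehat{\mathbf H}(b)\big)-\mathbf{Var}\big(\widehat{\mathbf H}(b^*)\big)=\frac{(b-b^*)^2}{N}\,\mathbb E\|\mathbf G\|^2.\tag{6}$$
This is [1, Thm. IV.1], while the first claim of Lemma III.1 with $b=0$ is [1, Thm. III.1]. So all three theorems of [1] are recovered.

## V. Example and Comparison

The proof is complete, and this section plays no part in it. We keep the Gaussian setting of Section IV-B.

### A. A process attaining the variance bound

Let the initial state be uniform on $[-1,1]$. Whatever the action, let the next state be uniform on whichever of $[-1,0)$ and $[0,1]$ contains the current one. Let the reward be $R_{\min}$ on the left half and $R_{\max}$ on the right half.

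Then $Y=m\pm c\Delta/2$ with equal probabilities, independently of $\boldsymbol\theta$. Hence $\mathbf H=0$, and (2) becomes
$$\mathbf{Var}\big(\widehat{\mathbf H}(b)\big)=\frac{2S}{N}\Big((b-m)^2+\frac{c^2\Delta^2}{4}\Big).\tag{7}$$
So $b^*=m$ and equality holds in (3). That variance bound therefore cannot be lowered for any choice of $N$, $\gamma$, $T$, $\Sigma$ or reward range. We make no such claim for the sample size (4).

### B. The subtraction argument

Suppose $R_{\min}>0$. The route indicated in [1] starts from [1, Lemma IV.2], which asserts that $\mathbf{Var}(\widehat{\mathbf H}(0))\le c^2R_{\max}^2S/N$. This is false as printed, since (7) gives
$$\mathbf{Var}\big(\widehat{\mathbf H}(0)\big)=\frac{c^2\,(R_{\max}^2+R_{\min}^2)\,S}{N}.$$
The failure occurs already for $d=1$, so it does not depend on how symmetric entries are counted.

The correct ingredients for subtraction follow from (2), (6) and $b^*\ge cR_{\min}$:
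$$\mathbf{Var}\big(\widehat{\mathbf H}(0)\big)\le\frac{2c^2R_{\max}^2S}{N},\qquad \mathbf{Var}\big(\widehat{\mathbf H}(0)\big)-\mathbf{Var}\big(\widehat{\mathbf H}(b^*)\big)\ge\frac{2c^2R_{\min}^2S}{N}.$$
Neither can be improved. The first is an equality when the reward is identically $R_{\max}$, and the second when it is identically $R_{\min}$. Their difference, followed by Chebyshev's inequality, yields only *twice* the sample size (5).

Both arguments use Lemma III.1, the value of $\mathbb E\|\mathbf G\|^2$ and Chebyshev's inequality. Subtraction needs four further steps: the formula for $b^*$, the formula for the removed variance, and the two bounds just displayed. The midpoint proof replaces these four steps by Lemma IV.1, and reaches the stated constant.

## VI. Conclusions

For bounded rewards and Gaussian exploration with fixed diagonal covariance, the finite sample theorem of [1] is correct as stated, despite the error in one of its lemmas. It follows from unbiasedness, Chebyshev's inequality and the single chain
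$$N\,\mathbf{Var}\big(\widehat{\mathbf H}(b^*)\big)\le\mathbb E\big[(Y-m)^2\|\mathbf G\|^2\big]\le\frac{c^2\Delta^2}{4}\cdot2S .$$
Only the last factor depends on the distribution being Gaussian. For any other regular model with bounded rewards, including one with a tunable covariance, it remains only to compute $\mathbb E\|\mathbf G\|^2$.

## References

[1] G. Manganini, M. Pirotta, M. Restelli, and L. Bascetta, "Following Newton direction in policy gradient with parameter exploration," in *Proc. International Joint Conference on Neural Networks (IJCNN)*, 2015.

[2] F. Sehnke, C. Osendorfer, T. Rückstieß, A. Graves, J. Peters, and J. Schmidhuber, "Parameter-exploring policy gradients," *Neural Networks*, vol. 23, no. 4, pp. 551–559, 2010.

[3] R. J. Williams, "Simple statistical gradient-following algorithms for connectionist reinforcement learning," *Machine Learning*, vol. 8, pp. 229–256, 1992.

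[4] L. Weaver and N. Tao, "The optimal reward baseline for gradient-based reinforcement learning," in *Proc. Uncertainty in Artificial Intelligence (UAI)*, 2001.

[5] E. Greensmith, P. L. Bartlett, and J. Baxter, "Variance reduction techniques for gradient estimates in reinforcement learning," *Journal of Machine Learning Research*, vol. 5, pp. 1471–1530, 2004.

[6] T. Zhao, H. Hachiya, G. Niu, and M. Sugiyama, "Analysis and improvement of policy gradient estimation," *Neural Networks*, vol. 26, pp. 118–129, 2012.

[7] T. Zhao, H. Hachiya, V. Tangkaratt, J. Morimoto, and M. Sugiyama, "Efficient sample reuse in policy gradients with parameter-based exploration," *Neural Computation*, 2013. arXiv:1301.3966.

[8] J. Qiu, Z. Hong, R. Xu, and Y. Shu, "Revisiting zeroth-order Hessian approximation: A single-step policy optimization lens," in *Proc. International Conference on Machine Learning (ICML)*, 2026. arXiv:2605.30960.

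[9] T. Popoviciu, "Sur les équations algébriques ayant toutes leurs racines réelles," *Mathematica (Cluj)*, vol. 9, pp. 129–145, 1935.
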